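\documentclass[onecolumn, 11pt, letterpaper]{article}

\usepackage[linesnumbered,ruled,noend,nosemicolon]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}\allowdisplaybreaks
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cut}{cut}

\title{Beyond One Half: Tight Ratios for Maximizing Symmetric Submodular Functions under Cardinality and Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Symmetric submodular functions generalize the cut functions of graphs and hypergraphs. Wan, Zhang, Sun and Zhang~\cite{WZSZ} maximize such a function under a cardinality constraint with ratio $0.432$. Later algorithms for general submodular functions do better, but cannot reach $0.471$. In this paper, we show that symmetry allows a ratio strictly larger than $1/2$, and we determine the best possible excess up to a constant factor. For a cardinality constraint $k$ on $n$ elements, and more generally for any matroid of rank $k$, we give a randomized algorithm with ratio $\frac12+\Omega(\min\{1,\sqrt{(\log n)/k}\})$ that makes $O(k^3n+k^2n\log n)$ queries. For $n\ge 2k$, no algorithm with polynomially many queries achieves an excess of larger order. The same method gives the optimal order for every larger query budget. The running time of this algorithm is exponential in $k$. For the cardinality constraint, we also give a randomized polynomial-time algorithm with ratio $\frac12+\Omega(1/\sqrt k)$ that makes $O(k^2n\log n)$ queries.
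\end{abstract}

\section{Introduction}

Maximizing a non-negative submodular function under a cardinality or matroid constraint is a basic problem of combinatorial optimization. For general objectives, the best ratio has recently risen from $0.401$~\cite{BF24} to $4/9-\epsilon$~\cite{AL26}, then to $2\sqrt3-3-\epsilon\approx0.464$~\cite{AD26}, and then to $\chi-\epsilon$, where $\chi$ is the optimal threshold of the continuous problem~\cite{Thr27}. On the other side, polynomially many queries cannot give ratio $0.471$, even for a cardinality constraint~\cite{AL26,FK26}.

This barrier does not apply to symmetric functions, which take the same value on a set and on its complement. For them, Feldman~\cite{Fel17} obtained ratio $\frac12(1-e^{-2})-o(1)\approx0.432$ by a randomized continuous algorithm. The main theorem of Wan et al.~\cite{WZSZ} obtains $\frac12(1-e^{-2})$ for the cardinality constraint by a deterministic greedy algorithm. The known limit for symmetric functions is that a \emph{fixed} ratio above $1/2$ needs exponentially many queries~\cite{FMV11,Fel17}. This limit leaves room for a guarantee that exceeds $1/2$ for every $k$. We ask whether such a guarantee exists and how large it can be.

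\subsection{Our Contributions}

Below, $n$ is the number of elements, $k$ is the size bound or the rank, and $c>0$ is an absolute constant.
\begin{enumerate}
\item For the cardinality constraint and for any matroid constraint, and for every parameter $Q\ge2$, we give an algorithm with ratio
\[ \frac12+c\cdot\min\Big\{1,\sqrt{\tfrac{\ln Q}{k}}\Big\} \]
that makes $O(k^2n\log n+k^3Q)$ queries (Theorem~\ref{thm:main}).
\item This is optimal up to the value of $c$. For $n\ge2k$ and a budget of $q\ge Cn^5$ queries, where $C$ is an absolute constant, the best ratio is $\frac12+\Theta(\min\{1,\sqrt{(\log q)/k}\})$ (Corollary~\ref{cor:tight}). The hardness half comes from the known construction of~\cite{FMV11}. The algorithmic half is new.
\item For the cardinality constraint, we give a polynomial-time algorithm with ratio $\frac12+c/\sqrt k$ that makes $O(k^2n\log n)$ queries (Theorem~\ref{thm:poly}).
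\end{enumerate}
Table~\ref{tab} compares these bounds with earlier ones. The improvement is in the ratio: unlike the greedy algorithm of~\cite{WZSZ}, our algorithms are randomized, and they make more queries. The constant $c$ is small and we do not optimize it. As in~\cite{WZSZ}, we measure efficiency by value queries. The algorithm of Theorem~\ref{thm:main} ends with a search over $2^{O(k)}$ sets that makes no value queries.

\begin{table}[tb]
\centering\small
\begin{tabular}{ccccc}
\hline
Constraint & Function & Ratio & Queries & Type\\ \hline\hline
Cardinality & Symmetric & $0.432$ \cite{WZSZ} & $O(kn)$ & Det\\
Cardinality & Symmetric & $\frac12+\Omega(1/\sqrt k)$ (Thm.~\ref{thm:poly}) & $O(k^2n\log n)$ & Rand\\ \hline\hline
Matroid & Non-monotone & $\chi-\epsilon<0.471$ \cite{Thr27} & $\mathrm{poly}(n)$ & Rand\\
Matroid & Symmetric & $1/3-\epsilon$ \cite{WZSZ} & $O(kn\log\frac n\epsilon)$ & Det\\
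Matroid & Symmetric & $0.432$ \cite{Fel17} & $\mathrm{poly}(n)$ & Rand\\
Matroid & Symmetric & $\frac12+\Omega(\min\{1,\sqrt{(\log n)/k}\})$ (Thm.~\ref{thm:main}) & $O(k^3n+k^2n\log n)$ & Rand\\ \hline
\end{tabular}
\caption{Earlier and new guarantees. Every matroid row also covers the cardinality constraint. ``Det'' and ``Rand'' mark deterministic and randomized algorithms.}
\label{tab}
\end{table}

Both algorithms rest on a dichotomy. We compute a fractional solution whose guarantee has a slack term. Either its value exceeds half of the optimum by the desired margin, or the slack is very small. In the second case, we find $O(k)$ elements that contain a nearly optimal solution and on which the function is nearly bilinear. Such a function can be learned from random samples, and we then recover at least $3/4$ of the optimum.

\subsection{Related Work}

Feige et al.~\cite{FMV11} showed that a uniformly random set is a $1/2$-approximation for unconstrained symmetric functions. Lee et al.~\cite{LMNS09} obtained $1/3-\epsilon$ under a matroid constraint. Chen and Kuhnle~\cite{CK26} rederived the ratio $0.432$ from a notion of curvature. For unconstrained general functions, Li et al.~\cite{LLV20} beat $1/2$ when a random set has value well below half of the optimum. With a number of queries exponential in $k$ or larger, constants above $1/2$ are known for general functions~\cite{RZ22,Ina27}. Theorem~\ref{thm:main} is of interest below that range.

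We borrow several ideas. Reducing approximation to online linear optimization, through an inequality that is linear in the optimal solution, is the framework of Pedramfar and Aggarwal~\cite{PA24}, also used in~\cite{AL26}. Our trajectory is a variant of measured continuous greedy~\cite{FNS11}, and inequality~\eqref{eq:basic} plays the role of the key lemma of~\cite{Fel17,WZSZ}. Repeated greedy runs with a density threshold appear in~\cite{MBK16}. The self-bounding property used in Lemma~\ref{lem:affine} is from~\cite{Von10}. The last step of our polynomial-time algorithm calls the MAX-CUT algorithm of Makarychev et al.~\cite{MPV25}, which builds on~\cite{RT12}.

\subsection{Paper Structure}

Section~\ref{sec:pre} fixes notation and proves three structural lemmas. Section~\ref{sec:main} gives the main algorithm and the matching hardness. Section~\ref{sec:poly} gives the polynomial-time algorithm. Section~\ref{sec:con} lists open questions.

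\section{Preliminaries}
\label{sec:pre}

Let $N$ be a set of $n\ge2$ elements. We write $S+u$ for $S\cup\{u\}$, $S-u$ for $S\setminus\{u\}$, $S\sd T$ for the symmetric difference, $\one_S$ for the characteristic vector, and $a_+$ for $\max\{a,0\}$. Let $f(u\mid S)=f(S+u)-f(S)$ and $f(u)=f(\{u\})$. The objective $f:2^N\to\mathbb{R}_+$ is given by a value oracle. It is \emph{symmetric}, $f(S)=f(N\setminus S)$, and \emph{submodular}, $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$.

The problem is $\max\{f(S):S\in\mathcal I\}$, where $(N,\mathcal I)$ is a matroid of rank $k\ge1$. The cardinality constraint is the case $\mathcal I=\{S:|S|\le k\}$. Let $P$ be the convex hull of $\{\one_S:S\in\mathcal I\}$, and let $N_0=\{u:\{u\}\in\mathcal I\}$. Elements outside $N_0$ stay in the ground set of $f$ but are never selected. Let $M=\max_{u\in N_0}f(u)$. If $M=0$ then the optimum is $0$, so we assume $M>0$.

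Fix an optimal solution $O$. Our algorithms are invariant under scaling of $f$, so \emph{throughout their analysis we assume $f(O)=1$}. In particular, $M\le1$. Ratios refer to the expected value of the output.

The \emph{multilinear extension} $F(y)$ is the expected value of $f$ on a random set that contains each $u$ independently with probability $y_u$. The derivative $\partial_uF$ does not depend on $y_u$. The multilinear extension of a submodular function is concave along non-negative directions. We use two published facts.
\begin{itemize}
\item[(F1)] If $g$ is non-negative and submodular and $R$ is a uniformly random subset of its ground set, then $\E[g(R)]\ge\frac14\max g$~\cite{FMV11}.
\item[(F2)] Given $y\in P$, randomized pipage rounding returns $S\in\mathcal I$ with $\E[f(S)]\ge F(y)$, in polynomial time and without value queries~\cite{CCPV11,Von13}. Hence $F\le1$ on $P$.
\end{itemize}

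\subsection{Properties of Symmetric Submodular Functions}

For $y\in[0,\frac12]^N$, let $y\oplus S$ be obtained by replacing $y_u$ with $1-y_u$ for each $u\in S$. Define
\[ g_y(S)=F(y\oplus S)-F(y),\qquad G_u(y)=g_y(\{u\})=(1-2y_u)\,\partial_uF(y),\qquad G_S(y)=\sum_{u\in S}G_u(y). \]

\begin{lemma}\label{lem:sym}
\begin{enumerate}
\item[(a)] $f(A\sd B)\le f(A)+f(B)$ for all $A,B\subseteq N$. In particular, $|f(u\mid A)|\le f(u)$.
\item[(b)] $f(u\mid A)+f(u\mid B)\ge0$ for all disjoint $A,B\subseteq N-u$.
\item[(c)] For $y\in[0,\frac12]^N$, we have $\nabla F(y)\ge0$. With $O(n)$ queries one can sample a vector in $[0,M]^{N_0}$ whose mean is $(G_u(y))_{u\in N_0}$.
\item[(d)] For $y\in[0,\frac12]^N$, the function $g_y$ is non-negative, symmetric and submodular.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply submodularity to $A$ and $N\setminus B$ and use symmetry. This gives $f(A)+f(B)\ge f(A\setminus B)+f(B\setminus A)\ge f(A\sd B)$.

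(b) Since $B\subseteq N\setminus(A+u)$, we have $f(u\mid B)\ge f(u\mid N\setminus(A+u))=-f(u\mid A)$.

(c) Independently for each $v$, put $v$ in $A$ with probability $y_v$, in $B$ with probability $y_v$, and in neither otherwise. The number $\frac12(f(u\mid A-u)+f(u\mid B-u))$ has mean $\partial_uF(y)$, and it lies in $[0,f(u)]$ by (a) and (b). Multiply it by $1-2y_u$.

(d) The second difference of $g_y$ in two elements $u,v$ is $(1-2y_u)(1-2y_v)$ times a value of $\partial_u\partial_vF$, so it is non-positive. Symmetry follows from $F(w)=F(\one_N-w)$. Finally, $2g_y(S)\ge g_y(\emptyset)+g_y(N)=0$.
\end{proof}

Applying (a) to $R$ and $R\sd O$, and using $g_y(O)\le G_O(y)$, we obtain for all $y\in[0,\frac12]^N$
\begin{equation}\label{eq:basic}
1\le F(y)+F(y\oplus O)\le 2F(y)+G_O(y).
\end{equation}
The next lemma is used to show that the middle term grows with $y$. The reason is that all elements outside $O$ together can destroy only the value that $O$ still has.

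\begin{lemma}\label{lem:damage}
Let $y\in[0,\frac12]^N$ and $d_u(y)=G_u(y)+g_y(O\sd\{u\})-g_y(O)$. Then $d_u(y)\ge0$ for all $u$. Moreover, for every $\mu\ge0$ and $z\in[0,\mu]^N$,
\[ \sum_{u\in N}z_ud_u(y)\ge\sum_{u\in N}z_uG_u(y)-\sum_{u\in O}(z_u+\mu)G_u(y). \]
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:sym}(a) applied to $g_y$. Let $B=\{u\notin O:g_y(O+u)<g_y(O)\}$. By submodularity and non-negativity,
\[ \sum_{u\in B}\big(g_y(O)-g_y(O+u)\big)\le g_y(O)-g_y(O\cup B)\le G_O(y). \]
Therefore $\sum_{u\in N}z_ud_u(y)\ge\sum_{u\notin O}z_ud_u(y)\ge\sum_{u\notin O}z_uG_u(y)-\mu G_O(y)$.
\end{proof}

\subsection{Nearly Linear Submodular Functions}

Let $X$ be a finite set, and let $\chi_u(R)$ be $1$ if $u\in R$ and $-1$ otherwise. Every $g:2^X\to\mathbb{R}$ has a Fourier expansion $g=\sum_{T\subseteq X}\hat g(T)\prod_{u\in T}\chi_u$. We write $g^{\le j}$ for the sum of the terms with $|T|\le j$, and $\|\cdot\|$ for the maximum norm.

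\begin{lemma}\label{lem:affine}
Let $g,D:2^X\to\mathbb{R}$ be such that $g$ and $D-g$ are submodular and $0\le D\le\epsilon$. Then
\[ \text{(a) }\ \|g-g^{\le1}\|\le6\epsilon,\qquad\qquad\text{(b) }\ \sum_{|T|=2}|\hat g(T)|\le\epsilon\big(\sqrt{|X|}+1\big). \]
\end{lemma}

\begin{proof}
The function $D$ is submodular. Fix $R$, and let $A\subseteq R$ and $B\subseteq X\setminus R$ consist of the elements $u$ with $D(R\sd\{u\})<D(R)$. Then
\[ \sum_{u\in X}\big(D(R)-D(R\sd\{u\})\big)_+\le\big(D(R)-D(R\setminus A)\big)+\big(D(R)-D(R\cup B)\big)\le2\epsilon. \]
Now let $R$ be uniform and put $D_u=\frac12(D(R+u)-D(R-u))$. If $Z_u\ge0$ depends only on $R-u$, then $\E[|D_u|Z_u]=\E[(D(R)-D(R\sd\{u\}))_+Z_u]$. Take first $Z_u=1$, and then $Z_u=|\sum_{v\ne u}\chi_v|\le|\sum_v\chi_v|+1$. This gives
\begin{equation}\label{eq:fourier}
\sum_u|\hat D(\{u\})|\le2\epsilon,\qquad -2\sum_{|T|=2}\hat D(T)=-\sum_u\E\Big[D_u\sum_{v\ne u}\chi_v\Big]\le2\epsilon\big(\sqrt{|X|}+1\big).
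\end{equation}
The degree-two coefficients of a submodular function are non-positive. Hence $|\hat g(T)|\le-\hat D(T)$ for $|T|=2$, and (b) follows.

For (a), write $\tilde p=p-p^{\le1}$. By~\eqref{eq:fourier}, $\|\tilde D\|\le3\epsilon$. Let $p$ be submodular. The multilinear extension of $\tilde p$ has zero value and zero gradient at $\frac12\one_X$. By concavity along non-negative directions, it is non-positive at $\frac12\one_R$. Concavity on the segment from $0$ to $\one_R$ then gives $\tilde p(R)+\tilde p(\emptyset)\le0$ for every $R$. In particular, $\tilde p(\emptyset)\le0$.

Apply this to $g$ and to $h=D-g$. The non-negative numbers $-\tilde g(\emptyset)$ and $-\tilde h(\emptyset)$ sum to at most $3\epsilon$, so $\tilde g\le3\epsilon$ and $\tilde h\le3\epsilon$. Finally, $\tilde g=\tilde D-\tilde h\ge-6\epsilon$.
\end{proof}

\section{Cardinality and Matroid Constraints}
\label{sec:main}

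This section treats an arbitrary matroid, which includes the cardinality constraint. Section~\ref{sec:frac} constructs the fractional solution. Section~\ref{sec:filter} extracts a small structured set when the slack is small. Section~\ref{sec:extra} learns $f$ on that set and proves the main theorem. Section~\ref{sec:hard} shows that the theorem is tight.

\subsection{The Fractional Procedure}
\label{sec:frac}

We first specify how fast a coordinate with target value $x$ grows. Let $\mu(t)=0.9(1-t)^2$ for $t\in[0,1]$. For $x\in[0,\frac12)$, put $\rho=x/(1-x)$ and
\[ a(t)=\rho\,\frac{2t+\mu}{1+t^2},\quad b(t)=\frac xt-\frac{(1-2x)\mu}{2t^2},\quad r(t)=\max\{a,b\},\quad z(t)=\min\{(1-t^2)r,\ \mu\}. \]
Since $b(t)\to-\infty$ as $t\to0$, the function $r$ is continuous on $[0,1]$, with $r(0)=a(0)$.

\begin{lemma}\label{lem:rate}
For every $x\in[0,\frac12)$,
\[ \text{(a) }\ x(z+\mu+2t)\le z+2t^2r\ \text{ on }[0,1],\qquad\text{(b) }\ \int_0^1r\,dt\le\artanh\rho-\frac\rho{40}. \]
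\end{lemma}

\begin{proof}
Claim (a) says that $x(\mu+2t)\le(1-x)z+2t^2r$. If $z=\mu$, this follows from $r\ge b$. Otherwise the right side is at least $(1-x)(1+t^2)r$, and the claim follows from $r\ge a$.

For (b), let $v=(1-t)/t$ and $\nu=0.9(1-2x)=0.9\frac{1-\rho}{1+\rho}$. Note that $x=\frac\rho{1+\rho}$ and $\rho-x=x\rho$. We have
\[ b=x+xv-\frac{\nu v^2}2,\qquad a=\rho-\frac{\rho(1-t)^2}{10(1+t^2)}\in\Big[\rho-\frac{\rho v^2}{20},\ \rho\Big]. \]

Suppose first that $\rho\le\frac13$. Then $2(1+\rho)(\nu-\frac\rho{10})=1.8(1-\rho)-0.2\rho(1+\rho)>1$. Hence
\[ b-a\le-x\rho+xv-\Big(\nu-\frac\rho{10}\Big)\frac{v^2}2\le-x\rho+\frac{x^2}{2(\nu-\rho/10)}\le0. \]
Thus $\int_0^1r=\int_0^1a=\rho\,(1-\frac{1-\ln2}{10})\le\frac{39}{40}\rho$, which suffices because $\rho\le\artanh\rho$.

Now suppose that $\rho>\frac13$. We use $\int_0^1r\le\rho+J$, where
\[ J=\int_0^\infty(b-\rho)_+\,dt=\int_0^\infty\Big(\frac\alpha t-\frac\beta{t^2}-\gamma\Big)_+dt,\qquad\alpha=x+\nu,\quad\beta=\frac\nu2,\quad\gamma=\frac\nu2+\rho. \]
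If $\alpha^2\le4\beta\gamma$, then $J=0$. Otherwise let $\tau=\sqrt{1-4\beta\gamma/\alpha^2}$. The substitution $t=\sqrt{\beta/\gamma}\,e^{\theta}$ gives
\[ J=\int_{-\infty}^\infty\big(\alpha-2\sqrt{\beta\gamma}\cosh\theta\big)_+d\theta=2\alpha(\artanh\tau-\tau)=2\alpha\sum_{j\ge1}\frac{\tau^{2j+1}}{2j+1}. \]
With $s=1-\rho$, we have $\alpha=\frac{1-0.1s}{1+\rho}$ and $\alpha^2-4\beta\gamma=x^2-2\nu x\rho=\frac{\rho^2(1-1.8s)}{(1+\rho)^2}$. Since $(1-s)(1-0.1s)^2\ge1-1.2s$, it follows that
\[ \tau^2=\frac{\rho^2(1-1.8s)}{(1-0.1s)^2}\le\rho^3. \]
Also $2\alpha\sqrt\rho\le\frac{2\sqrt\rho}{1+\rho}\le1$. So in either case $J\le\sum_{j\ge1}\rho^{3j+1}/(2j+1)$. Using $2j+1\le3j$, we conclude that
\[ \artanh\rho-\int_0^1r\,dt\ge\sum_{j\ge1}\frac{\rho^{2j+1}-\rho^{3j+1}}{3j}=\frac\rho3\ln\Big(1+\frac{\rho^2}{1+\rho}\Big)\ge\frac\rho3\ln\frac{13}{12}\ge\frac\rho{40}.\qedhere \]
\end{proof}

Each $x\in P$ now defines a trajectory $y(t)\in[0,\frac12]^N$. If $x_u<\frac12$, let $r_u$ and $z_u$ be the functions above for the value $x_u$, and let
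\[ y_u(t)=\frac12\Big(1-\exp\Big(-2\int_0^tr_u\Big)\Big). \]
If $x_u\ge\frac12$, let $y_u\equiv\frac12$ and $r_u=z_u=0$. In both cases $y_u'=r_u(1-2y_u)$. Put $\bar x_u=\min\{x_u,\frac12\}$, so that $\bar x\in P$. Put $h_u=z_u+\mu+2t$, so that $0\le h_u\le2\mu+2t\le2$. Finally, define
\begin{equation}\label{eq:H}
H_u(x)=\int_0^1h_u(t)\,G_u(y(t))\,dt+\frac1{20}G_u(\bar x).
\end{equation}

\begin{lemma}\label{lem:key}
For every $x\in P$, we have $\langle H(x),x\rangle\le2$ and
\[ 2F(\bar x)\ge1+\frac1{20}G_O(\bar x)-\langle H(x),\one_O-x\rangle. \]
\end{lemma}

\begin{proof}
Let $\Phi(t)=F(y(t))$ and $\Psi(t)=F(y(t))+F(y(t)\oplus O)$. We omit the argument $y(t)$. By the chain rule, $\Phi'=\sum_ur_uG_u$, and the derivative of $F(y\oplus O)$ is $\sum_ur_u(g_y(O\sd\{u\})-g_y(O))$. Thus $\Psi'=\sum_ur_ud_u$.

By~\eqref{eq:basic}, $\Psi(0)\ge1$ and $2\Phi\ge\Psi-G_O$. Multiply the last inequality by $2t$ and integrate, using $\int_0^12t\Phi=\Phi(1)-\int_0^1t^2\Phi'$ and $\int_0^12t\Psi=\Psi(0)+\int_0^1(1-t^2)\Psi'$. We get
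\begin{align}
2\Phi(1)&\ge1+\int_0^1\big((1-t^2)\Psi'+2t^2\Phi'-2tG_O\big)\,dt\nonumber\\
&\ge1+\int_0^1\Big(\sum_{u\in N}(z_u+2t^2r_u)G_u-\sum_{u\in O}h_uG_u\Big)dt\nonumber\\
&\ge1+\int_0^1\Big(\sum_{u\in N}x_uh_uG_u-\sum_{u\in O}h_uG_u\Big)dt.\label{eq:path}
\end{align}
The second inequality uses $(1-t^2)r_u\ge z_u$, $z_u\le\mu$ and Lemma~\ref{lem:damage}. The third uses Lemma~\ref{lem:rate}(a), together with $G_u=0$ when $x_u\ge\frac12$.

In the notation of Lemma~\ref{lem:rate}, $e^{-2\artanh\rho}=1-2x$ and $e^{\rho/20}\ge1+x/20$. Part (b) of that lemma therefore gives $1-2y_u(1)\ge(1+\frac{x_u}{20})(1-2\bar x_u)$ for every $u$. In particular $y(1)\le\bar x$, and concavity gives
\begin{equation}\label{eq:end}
2F(\bar x)-2\Phi(1)\ge2\langle\nabla F(\bar x),\bar x-y(1)\rangle\ge\frac1{20}\sum_{u\in N}x_uG_u(\bar x).
\end{equation}
The sum of~\eqref{eq:path} and~\eqref{eq:end} is the second claim. For the first, note that $\sum_ux_uh_uG_u\le\sum_u(z_u+2t^2r_u)G_u\le2\Phi'$. With~\eqref{eq:end}, this gives $\langle H(x),x\rangle\le2F(\bar x)\le2$.
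\end{proof}

Algorithm~\ref{alg:frac} uses mirror ascent to make the linear term small on average. It works on the coordinates in $N_0$, with $\KL(p,q)=\sum_{u\in N_0}(p_u\ln\frac{p_u}{q_u}-p_u+q_u)$. To sample $H(x)$, it draws $t$ uniformly from $[0,1]$ and applies Lemma~\ref{lem:sym}(c) to both terms of~\eqref{eq:H}.

\begin{algorithm}[tb]
\KwIn{accuracy $\lambda\in(0,1]$.}
$L\gets\lceil3(k\ln n+1)/\lambda^2\rceil$ and $x^1\gets\frac1n\one_{N_0}$.\;
\For{$j=1$ to $L$}{
Sample $\hat H^j\in[0,3M]^{N_0}$ with mean $H(x^j)$.\;
$\tilde x_u\gets x^j_u\exp(\lambda\hat H^j_u/(3M))$ for each $u\in N_0$.\;
$x^{j+1}\gets\arg\min_{x\in P}\KL(x,\tilde x)$.\;
}
\Return $\bar x^j$ for a uniformly random $j\in\{1,\dots,L\}$.
\caption{\textsc{Fractional}}
\label{alg:frac}
\end{algorithm}

\begin{lemma}\label{lem:frac}
Algorithm~\ref{alg:frac} makes $O(\lambda^{-2}kn\log n)$ queries and returns $y\in P\cap[0,\frac12]^N$ with
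\[ \E[2F(y)]\ge1-3\lambda+\frac1{20}\E[G_O(y)]. \]
\end{lemma}

\begin{proof}
Each round makes $O(n)$ queries. Let $w^j=\lambda\hat H^j/(3M)\in[0,\lambda]^{N_0}$. By the Pythagorean inequality for $\KL$ projections, and since $e^s-1\le(1+\lambda)s$ on $[0,\lambda]$,
\[ \KL(\one_O,x^{j+1})\le\KL(\one_O,\tilde x)\le\KL(\one_O,x^j)-\langle w^j,\one_O\rangle+(1+\lambda)\langle w^j,x^j\rangle. \]
Sum over $j$, use $\KL(\one_O,x^1)\le k\ln n+1$, and take expectations. This yields
\[ \frac1L\sum_j\E\langle H(x^j),\one_O-x^j\rangle\le\frac{3M(k\ln n+1)}{\lambda L}+\frac\lambda L\sum_j\E\langle H(x^j),x^j\rangle\le3\lambda, \]
where the last step uses the first claim of Lemma~\ref{lem:key}. Its second claim completes the proof.
\end{proof}

\subsection{The Filter Procedure}
\label{sec:filter}

Call $y\in[0,\frac12]^N$ \emph{$\eta$-tight} if $G_O(y)\le\eta$ and $2F(y)+G_O(y)\le1+\eta$. We show that a tight point forces $f$ to be highly structured. Define
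\[ D(R)=f(R)+f(R\sd O)-1, \]
which is non-negative by Lemma~\ref{lem:sym}(a). Complementing the argument of a function preserves submodularity. Hence $f$, $D-f$ and $D$ are all \emph{separately submodular}: they are submodular in $R\cap O$ when $R\setminus O$ is fixed, and in $R\setminus O$ when $R\cap O$ is fixed.

Let $\ell=1200$. Call $V\subseteq N_0$ \emph{$\epsilon$-good} if
\[ |V|\le\ell k,\qquad f(O\cap V)\ge0.99,\qquad\text{and}\qquad D(R)\le\epsilon,\ \ f(R)\le3\ \text{ for all }R\subseteq V. \]
For such a set, $f(\emptyset)=D(\emptyset)\le\epsilon$. Algorithm~\ref{alg:filter} finds a good set by running the greedy algorithm $\ell$ times. It admits an element $u$ only if its gain is large compared with $G_u(y)$.

\begin{algorithm}[tb]
\KwIn{$y\in[0,\frac12]^N$ and $\eta>0$.}
Let $\hat G$ be the average of $\Theta(\eta^{-1}k\log n)$ samples from Lemma~\ref{lem:sym}(c), and set $V\gets\emptyset$.\;
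\For{$i=1$ to $\ell$}{
$S_i\gets\emptyset$.\;
\While{some $u\in N_0\setminus(V\cup S_i)$ has $S_i+u\in\mathcal I$ and $f(u\mid S_i)>\hat G_u/(\ell\eta)$}{
Add to $S_i$ such an element with the largest $f(u\mid S_i)$.\;
}
$V\gets V\cup S_i$.\;
}
\Return $V$.
\caption{\textsc{Filter}}
\label{alg:filter}
\end{algorithm}

\begin{lemma}\label{lem:filter}
Let $\epsilon\le1/(2\ell)$ and $\eta=\epsilon/(48\ell^2)$. Algorithm~\ref{alg:filter} makes $O(\eta^{-1}kn\log n)$ queries and always has $|V|\le\ell k$. If $y$ is $\eta$-tight, then $V$ is $\epsilon$-good with probability at least $0.9$.
\end{lemma}

\begin{proof}
The bounds on the queries and on $|V|$ are immediate. Write $G_u=G_u(y)$. By Chernoff's bound, with probability at least $0.9$ we have $|\hat G_u-G_u|\le G_u/2+\eta/k$ for all $u\in N_0$. Assume this. Then $\sum_{o\in O}\hat G_o\le3\eta$ and $G_u\le2\hat G_u+2\eta/k$.

We first bound $D$. The admission rule gives $\sum_{u\in S_i}\hat G_u\le\ell\eta f(S_i)\le\ell\eta$. Hence $G_V\le2\ell^2\eta+2\ell\eta$. Let $W=V\cup O$, and let $\vee$ denote the coordinatewise maximum. By Lemma~\ref{lem:sym}(c) and concavity,
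\[ 2F(\tfrac12\one_W)\le2F(y\vee\tfrac12\one_W)\le2F(y)+G_O+G_V\le1+3\ell^2\eta. \]
The map $R\mapsto R\sd O$ permutes $2^W$, so the average of $D$ over $2^W$ is $2F(\frac12\one_W)-1\le3\ell^2\eta$. Apply (F1) to the variables in $O$, and then, after averaging over them, to the variables in $W\setminus O$. This shows that $D\le16\cdot3\ell^2\eta=\epsilon$ on $2^W$.

Next, let $T_1,\dots,T_j\subseteq V$ be disjoint. The bound on $D$ gives
\[ f(T_i)\le f(T_i\cap O)+f(T_i\setminus O)\le2\epsilon+\big(f(O)-f(O\setminus T_i)\big)+\big(f(O)-f(O\cup T_i)\big). \]
By submodularity and non-negativity, each of the two differences sums over $i$ to at most $f(O)$. So $\sum_if(T_i)\le2+2j\epsilon$. Taking $j=1$ shows that $f\le3$ on $2^V$. Taking $j=\ell$ shows that some $S=S_i$ has $f(S)\le3/\ell$.

It remains to bound $f(O\setminus V)$. Let $s_1,s_2,\dots$ be the elements of $S$ in order of insertion. Their gains $\gamma_1\ge\gamma_2\ge\dots$ are positive and sum to at most $f(S)$. Let $O'=\{o\in O\setminus V:f(o\mid S)>\hat G_o/(\ell\eta)\}$. Each $o\in O'$ passed the threshold throughout the construction of $S$ and was not chosen, so $S$ spans $o$. Let $j(o)\ge1$ be the least $j$ such that $\{s_1,\dots,s_j\}$ spans $o$. Then $o$ was a candidate in step $j(o)$, so $f(o\mid S)\le\gamma_{j(o)}$. Since $O'$ is independent, at most $j$ of its elements have $j(o)\le j$. It follows that $\sum_{o\in O'}f(o\mid S)\le f(S)$. The marginal values of the other elements of $O\setminus V$ sum to at most $3/\ell$. By Lemma~\ref{lem:sym}(a),
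\[ f(O\setminus V)\le f(S)+f(S\cup(O\setminus V))\le3f(S)+\frac3\ell\le\frac{12}\ell=0.01. \]
Thus $f(O\cap V)\ge f(O)-f(O\setminus V)\ge0.99$.
\end{proof}

\subsection{The Extrapolation Algorithm}
\label{sec:extra}

Algorithm~\ref{alg:main} combines the two procedures with a subroutine \textsc{Solve}, which always returns an independent subset of $V$. The next lemma states what is needed from this subroutine.

\begin{algorithm}[tb]
\KwIn{$f$, matroid $(N,\mathcal I)$, and $0<\epsilon\le1/(2\ell)$.}
$\eta\gets\epsilon/(48\ell^2)$ and $\lambda\gets\eta/400$.\;
Let $y$ and $y'$ be the outputs of two independent runs of \textsc{Fractional}$(\lambda)$.\;
Round $y'$ to a set $A\in\mathcal I$ by (F2).\;
$V\gets$ \textsc{Filter}$(y,\eta)$ and $B\gets$ \textsc{Solve}$(V)$.\;
\Return the better of $A$ and $B$.
\caption{\textsc{Round-or-Learn}}
\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:combine}
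Suppose that on every $\epsilon$-good set, \textsc{Solve} returns a set of value at least $3/4$ with probability at least $0.8$. Then Algorithm~\ref{alg:main} has ratio at least $\frac12+\frac\lambda2=\frac12+\Omega(\epsilon)$. It makes $O(\epsilon^{-2}kn\log n)$ queries outside \textsc{Solve}.
\end{lemma}

\begin{proof}
The query bound follows from Lemmas~\ref{lem:frac} and~\ref{lem:filter}. If $\E[2F(y)]\ge1+\lambda$, then $A$ alone achieves the ratio. Otherwise Lemma~\ref{lem:frac} gives $\E[G_O(y)]\le80\lambda$. The variables $G_O(y)$ and $2F(y)+G_O(y)-1$ are non-negative, the latter by~\eqref{eq:basic}, and their sum has mean at most $161\lambda$. By Markov's inequality, $y$ is $\eta$-tight with probability at least $\frac12$.

Hence the event $f(B)\ge\frac34$ has probability $p\ge0.5\cdot0.9\cdot0.8>\frac13$. It is independent of $A$, and $\E[f(A)]\ge(1-3\lambda)/2$. The expected value of the output is therefore at least
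\[ \frac34p+(1-p)\frac{1-3\lambda}2\ge\frac7{12}-\lambda\ge\frac12+\frac\lambda2.\qedhere \]
\end{proof}

On a good set, $f$ is approximately determined by the values of $F$ near the center $\cc=\frac12\one_V$. Fix $\delta\in(0,\frac14]$. For $S\subseteq V$ and $T=V\setminus S$, define
\[ A_S(t)=\frac{F(\cc+\delta\one_S-t\one_T)-F(\cc-\delta\one_S-t\one_T)}{2\delta},\qquad\varphi(S)=A_S(0)+\frac{A_S(\delta)-A_S(0)}{2\delta}. \]
Note that $\varphi$ does not refer to $O$.

\begin{lemma}\label{lem:extra}
If $V$ is $\epsilon$-good, then $|\varphi(S)-f(S)|\le144\epsilon/\delta$ for every $S\subseteq V$.
\end{lemma}

\begin{proof}
Write $w\in[0,1]^V$ as $(w_1,w_2)$ according to the blocks $V\cap O$ and $V\setminus O$. Coordinates outside $V$ are zero. The hypotheses of Lemma~\ref{lem:affine} hold for $f$ and $D$ on either block, and they are preserved by averaging over the other block. Hence $F(\cdot,w_2)$ is within $6\epsilon$ of an affine function for each fixed $w_2$, and so is $F(w_1,\cdot)$ for each fixed $w_1$.

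Let $X=S\cap O$, $Y=S\setminus O$, and
\[ \beta_1(w)=F(\one_X,w_2)-F(0,w_2),\qquad\beta_2(w)=F(w_1,\one_Y)-F(w_1,0). \]
Then $\beta=\beta_1+\beta_2$ is within $24\epsilon$ of an affine function $\alpha$ on $[0,1]^V$. Since $\beta(0)+\beta(\one_S)=2f(S)-2f(\emptyset)$, we get
\begin{equation}\label{eq:alpha}
|\alpha(\tfrac12\one_S)-f(S)|\le25\epsilon.
\end{equation}

Let $w\in[\frac14,\frac34]^V$. The function $s\mapsto F(w+s\one_X)$ is concave on $[-\frac14,\frac14]$. It is within $6\epsilon$ of an affine function whose slope is within $12\epsilon$ of $\beta_1(w)$. Its derivative at $0$ lies between the slopes of the chords over $[-\frac14,0]$ and $[0,\frac14]$, so it is within $48\epsilon+12\epsilon$ of $\beta_1(w)$. The same holds for $Y$ and $\beta_2$. Altogether,
\[ |\langle\nabla F(w),\one_S\rangle-\alpha(w)|\le144\epsilon. \]
For $t\in\{0,\delta\}$, average this over $w=\cc+s\one_S-t\one_T$ with $s\in[-\delta,\delta]$. The result is $|A_S(t)-\alpha(\cc-t\one_T)|\le144\epsilon$. Because $\alpha$ is affine and $\cc-\frac12\one_T=\frac12\one_S$, it follows that
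\[ |\varphi(S)-\alpha(\tfrac12\one_S)|\le144\epsilon\,(1/\delta-1). \]
Together with~\eqref{eq:alpha}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every $Q\ge2$, a randomized algorithm maximizes a non-negative symmetric submodular function over a matroid of rank $k$ with ratio at least $\frac12+c\min\{1,\sqrt{(\ln Q)/k}\}$, using $O(k^2n\log n+k^3Q)$ queries.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with
\[ \delta=\min\Big\{\frac14,\sqrt{\frac{\ln Q}{4\ell k}}\Big\},\qquad\epsilon=\frac\delta{14400}. \]
The subroutine \textsc{Solve} queries $f$ on $\Theta(k)$ groups of $\Theta(Q/\delta^4)$ independent uniform subsets $R\subseteq V$. The numbers $\varphi(S)$ involve at most $4\cdot2^{\ell k}$ points $w$, all with $|w_u-\frac12|\le\delta$ for $u\in V$. For each such point, \textsc{Solve} estimates $F(w)$ by the median of the group averages of
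\[ Z_w(R)=f(R)\prod_{u\in V}\big(1+(2w_u-1)\chi_u(R)\big). \]
The same samples serve all points. It then computes the resulting estimate of $\varphi(S)$ for every independent $S\subseteq V$ and returns a maximizer.

Since $\delta=\Omega(1/\sqrt k)$, there are $O(k^3Q)$ queries inside \textsc{Solve} and $O(k^2n\log n)$ outside it.

For the ratio, let $V$ be $\epsilon$-good. Then $\E[Z_w]=F(w)$ and $\E[Z_w^2]\le9(1+4\delta^2)^{\ell k}\le9Q$. With suitable constants, Chebyshev's inequality shows that each group average is within $\delta^2/100$ of $F(w)$ with probability at least $\frac34$. By Hoeffding's inequality and a union bound, all medians have this accuracy with probability at least $0.8$. In that event, every $\varphi(S)$ is estimated within $0.01$. By Lemma~\ref{lem:extra}, the estimate is within $0.02$ of $f(S)$. As $O\cap V$ is a candidate, the returned set has value at least $0.95$. Lemma~\ref{lem:combine} now gives ratio $\frac12+\Omega(\delta)$.
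\end{proof}

\subsection{A Tight Example}
\label{sec:hard}

The following instance is the one of Feige et al.~\cite{FMV11}. We include its analysis to make the dependence on $k$ and on the query budget explicit.

\begin{theorem}\label{thm:hard}
Let $n\ge2k$. Under the cardinality constraint $k$, every randomized algorithm that makes at most $q$ queries has ratio at most $\frac12+\frac1k+\sqrt{2\ln(2k(q+1))/k}$ on some non-negative symmetric submodular function.
\end{theorem}

\begin{proof}
Let $\tau=\sqrt{2k\ln(2k(q+1))}$. We may assume $\tau<k$. Fix $Z\subseteq N$ with $|Z|=2k$, and let $K$ be a uniformly random $k$-subset of $Z$. With $s=|S\cap Z|$ and $d=2|S\cap K|-s$, define
\[ f_0(S)=s(2k-s),\qquad f_K(S)=f_0(S)+(|d|-\tau)_+^2. \]
Both functions are non-negative and symmetric. In two elements of $Z$, the second difference of $f_0$ is $-2$. That of the added term is at most $2$, since its derivative in $d$ is $2$-Lipschitz. So both functions are submodular.

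Fix the random bits of the algorithm and run it on $f_0$. Its queries and its output are at most $q+1$ sets that do not depend on $K$. By Hoeffding's inequality for sampling without replacement, each has $|d|>\tau$ with probability at most $2e^{-\tau^2/(2k)}$. So with probability at least $1-1/k$, the run on $f_K$ is identical and its output has value at most $k^2$. Since $f_K(K)=k^2+(k-\tau)^2$, the expected ratio is at most
\[ \frac1k+\frac1{1+(1-\tau/k)^2}\le\frac1k+\frac12+\frac\tau k. \]
Some fixed $K$ does no better than this average.
\end{proof}

Combining Theorem~\ref{thm:hard} with Theorem~\ref{thm:main} for $Q=q^{1/5}$ gives the following.

\begin{corollary}\label{cor:tight}
There is an absolute constant $C$ such that for $n\ge2k$ and $q\ge Cn^5$, the best ratio achievable with $q$ queries is $\frac12+\Theta(\min\{1,\sqrt{(\log q)/k}\})$. This holds for the cardinality constraint $k$, and in the worst case over matroids of rank $k$.
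\end{corollary}

\section{Cardinality Constraint in Polynomial Time}
\label{sec:poly}

We now replace the exhaustive search in \textsc{Solve}. When $\epsilon$ is a small multiple of $1/\sqrt k$, the function on a good set is close to the cut function of an explicit graph. We count operations on real numbers, including elementary functions, at unit cost. We use one more published result.
\begin{itemize}
\item[(F3)] Given a graph with non-negative edge weights and at least $2k$ vertices, a randomized polynomial-time algorithm finds a set of exactly $k$ vertices whose expected cut weight is at least $0.85$ times the maximum over such sets~\cite[Theorem~4]{MPV25}.
\end{itemize}

Regard $f$ as a function on $2^V$, and let $R\subseteq V$ be uniform. Form the complete graph on $V$ and one new vertex $*$, with weights
\begin{align*}
w_{u*}&=2\hat f(\{u\})=\tfrac12\E\big[f(u\mid R-u)+f(u\mid(V\setminus R)-u)\big],\\
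w_{uv}&=-2\hat f(\{u,v\})=\tfrac12\E\big[f(u\mid R-u-v)-f(u\mid R-u+v)\big].
\end{align*}
By Lemma~\ref{lem:sym} and submodularity, each weight is the mean of a random variable with values in $[0,1]$. For $S\subseteq V$, let $\cut(S)$ be the weight of the edges leaving $S$. The Fourier expansion gives $\cut(S)=f^{\le2}(S)-f^{\le2}(\emptyset)$.

\begin{lemma}\label{lem:cut}
If $V$ is $\epsilon$-good and $m=|V|$, then $|f(S)-\cut(S)|\le33\epsilon\sqrt{m+1}$ for every $S\subseteq V$.
\end{lemma}

\begin{proof}
Let $V_1=V\cap O$ and $V_2=V\setminus O$. Let $\Pi_i$ delete the Fourier terms that contain two or more variables of $V_i$. Lemma~\ref{lem:affine}(a), applied with the other block fixed, gives $\|f-\Pi_if\|\le6\epsilon$. By Cauchy--Schwarz and Parseval, again with the other block fixed, $\|\Pi_1p\|\le\sqrt{m+1}\,\|p\|$ for every $p$. Therefore
\[ \|f-\Pi_1\Pi_2f\|\le\|f-\Pi_1f\|+\|\Pi_1(f-\Pi_2f)\|\le6\epsilon\big(1+\sqrt{m+1}\big). \]
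The difference $f^{\le2}-\Pi_1\Pi_2f$ consists of the degree-two terms inside $V_1$ and inside $V_2$. For each block, apply Lemma~\ref{lem:affine}(b) to $f$ and $D$ averaged over the other block. This bounds the norm of the difference by $2\epsilon(\sqrt m+1)$. Hence $\|f-f^{\le2}\|\le8\epsilon(1+\sqrt{m+1})$. Finally, $|f(S)-\cut(S)|\le f(\emptyset)+2\|f-f^{\le2}\|$, and $f(\emptyset)\le\epsilon$.
\end{proof}

\begin{theorem}\label{thm:poly}
There are an absolute constant $c>0$ and a randomized polynomial-time algorithm that maximizes a non-negative symmetric submodular function subject to $|S|\le k$ with ratio at least $\frac12+c/\sqrt k$, using $O(k^2n\log n)$ queries.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with $\epsilon=1/(3300\sqrt{\ell k+1})$ and the following \textsc{Solve}, which returns $\emptyset$ if $V$ is empty. Let $p=\binom{m+1}2$ be the number of edges. Starting from zero weights $\hat w$, repeat $T=\Theta(pk)$ times: choose a uniform edge, sample its random variable, and add $p/T$ times the sample to its weight. Let $\widehat{\cut}$ be the resulting cut function. Next, replace each edge $u*$ by $100k$ edges of weight $\hat w_{u*}/(100k)$ that join $u$ to new leaves. Delete $*$ and add $2k$ isolated vertices. Run (F3) a constant number of times, take the best output $S'$, and return $S'\cap V$.

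The subroutine makes $O(k^3)$ queries, so the total is $O(k^2n\log n)$. All steps take polynomial time. In particular, the projection in Algorithm~\ref{alg:frac} is $x_u=\min\{1,\kappa\tilde x_u\}$ for the largest feasible $\kappa\le1$. The trajectory $y(t)$ is elementary, because $r$ is piecewise rational and its breakpoints are roots of a quartic.

For the ratio, let $V$ be $\epsilon$-good. By Lemma~\ref{lem:cut}, $|f-\cut|\le0.01$ on $2^V$. For a feasible $S\subseteq V$, the number $\widehat{\cut}(S)$ is an average of $T$ independent variables in $[0,p]$ with mean $\cut(S)\le1.01$. By Chernoff's bound, it deviates by more than $0.02$ with probability at most $2e^{-\Omega(T/p)}$. There are at most $2^{\ell k}$ such sets. So with probability at least $0.9$, we have $|\widehat{\cut}(S)-f(S)|\le0.03$ for all of them. In this event, the maximum $\Lambda$ of $\widehat{\cut}$ over feasible subsets of $V$ is at least $0.96$.

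The isolated vertices ensure that the optimum in the new graph is at least $\Lambda$. By (F3) and Markov's inequality, each run reaches $0.84\Lambda$ with constant probability, so $S'$ reaches it with probability at least $0.9$. Removing the at most $k$ leaves from $S'$ loses at most $0.01\max_u\hat w_{u*}\le0.01\Lambda$. Thus, with probability at least $0.81$,
\[ f(S'\cap V)\ge0.83\cdot0.96-0.03>\frac34. \]
The theorem follows from Lemma~\ref{lem:combine}.
\end{proof}

\section{Conclusion}
\label{sec:con}

Symmetric submodular functions can be maximized under cardinality and matroid constraints with a ratio strictly above $1/2$. For every sufficiently large query budget, we have determined the optimal excess up to a constant factor. Three questions remain open. Can the ratio of Theorem~\ref{thm:main} be achieved in time polynomial in $n$ and $Q$? Can a deterministic algorithm achieve $\frac12+\Omega(1/\sqrt k)$? Can this be done with $O(kn)$ queries, the cost of the greedy algorithm of~\cite{WZSZ}?

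\end{document}
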